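# The Capacity and VC-Dimension of Multilevel Threshold Functions with Many Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-level threshold function cuts $\mathbb R^n$ with $k$ parallel hyperplanes and labels the resulting slabs alternately. Anthony (2004) bounded the generalization error of these classifiers and asked for their VC-dimension. We show that, as $k\to\infty$ and uniformly in $n\ge2$, it is $(1+o(1))m_*$, where $m_*>2k$ solves
$$m\,(1-H(k/m))=(n-1)\log_2k$$
and $H$ is the binary entropy. We also study the excess over $2k$. For all $n\ge2$, the largest set on which half of all labelings can be realized has $2k+(1+o(1))(m_*-2k)$ points. The VC-dimension has asymptotically the same excess when $n\ge\sqrt k$, and the same excess up to a constant factor when $n\ge\ln k$.

**Keywords:** Multilevel threshold functions, VC-dimension, growth function, capacity, lower bounds

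## 1. Introduction

How many points can be labeled at will by $k$ parallel hyperplanes in $\mathbb R^n$? For one hyperplane the answer is $n+1$, and half of all labelings can be obtained on twice as many points (Cover, 1965). We answer both questions asymptotically for many hyperplanes. The factor of two between the answers disappears. Both are about $2k$ when $n\ge2$ and $n\log k$ is small compared with $k$, and about $n\log_2k$ when it is large. An entropy formula describes the transition.

### 1.1 Outline of the Paper

Section 2 states the results, and Section 3 proves the upper bound. Section 4 constructs sets on which almost every labeling is realized. Section 5 constructs sets on which every labeling is realized, and compares our bounds with earlier ones. Section 6 describes what remains open.

### 1.2 Multilevel Threshold Functions

We use labels $\pm1$. A *$k$-level threshold function* has the form
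$$f(x)=\pm(-1)^{|\{i\le k\,:\,\langle w,x\rangle\ge\theta_i\}|},\qquad w\in\mathbb R^n,\quad\theta_1,\dots,\theta_k\in\mathbb R.$$
These are the $k$-term threshold decision lists whose hyperplanes are parallel.

Let $\Pi(m)$ be the largest number of labelings that these functions induce on $m$ points. The *VC-dimension* $V(n,k)$ is the largest $m$ with $\Pi(m)=2^m$. The *capacity* $C(n,k)$ is the largest $m$ with $\Pi(m)\ge2^{m-1}$. The ratio $\Pi(m)/2^m$ is non-increasing, and $V\le C$.

### 1.3 Related Work

Takiyama (1985) and Olafsson and Abu-Mostafa (1988) studied the number of realizable labelings. The latter bounded it by counting the orders in which a direction can place the points, and the ways of cutting each order. Anthony (2002; 2004, Theorem 2) proved
$$\Pi(m)\le2\sum_{i=0}^{n+k-1}\binom{km}{i}.\tag{1}$$
This has the right order in $m$ for fixed $n$ and $k$, but that fact does not locate the VC-dimension. Anthony (2004, Section 6) asked for lower bounds and better upper bounds. Without parallelism, unions of $k$ halfspaces already have VC-dimension $\Theta(nk\log k)$ for $n\ge4$ (Csikós et al., 2019).

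We borrow several techniques. Section 3 uses random sampling in the manner of Haussler and Welzl (1987). Lemma 4 is a table look-up argument, of a kind familiar from superlinear VC-dimension bounds (Maass, 1994). Lemma 6 is a form of the soft covering argument of information theory (Wyner, 1975). The zigzag paths of Section 5.2 are Walecki's (see Alspach, 2008).

## 2. Capacity and VC-Dimension

### 2.1 The Main Results

Let $m_*$ be as in the abstract, and put $\Delta=m_*-2k$. We shall see that
$$\Delta=\Theta\bigl(\sqrt{nk\ln k}+n\ln k\bigr),\qquad
\Delta\sim\begin{cases}2\sqrt{(n-1)k\ln k}&\text{if }n\ln k/k\to0,\\ n\log_2k&\text{if }n\ln k/k\to\infty.\end{cases}\tag{2}$$

**Theorem 1** *Fix $\varepsilon\in(0,1)$. As $k\to\infty$, uniformly in $n\ge2$:*

1. *if $m\ge2k+(1+\varepsilon)\Delta$, then $\Pi(m)=o(2^m)$;*
2. *if $m\le2k+(1-\varepsilon)\Delta$, then $\Pi(m)=(1-o(1))2^m$.*

*In particular, $C(n,k)=2k+(1+o(1))\Delta$.*

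**Theorem 2** *There are absolute constants $n_0$ and $c>0$ such that, as $k\to\infty$, the following hold uniformly in the stated ranges:*

1. *$V(n,k)=(1+o(1))m_*$ for $n\ge2$;*
2. *$V(n,k)=2k+(1+o(1))\Delta$ for $n\ge\sqrt k$;*
3. *$V(n,k)\ge2k+c\sqrt{nk\min(n,\ln k)}$ for $n_0\le n\le\sqrt k$ and $k$ sufficiently large.*

*Consequently $V(n,k)=2k+\Theta(\Delta)$ for large $k$ and all $n\ge\ln k$.*

**Corollary 3** *For all $n,k\ge1$, $V(n,k)=\Theta(k+n\ln(k+1))$. For $\varepsilon,\delta$ below an absolute constant, the optimal sample size for learning the class to excess error $\varepsilon$ with confidence $1-\delta$ is*
$$\Theta\bigl(\varepsilon^{-2}(k+n\ln(k+1)+\ln(1/\delta))\bigr).$$
*In the noise-free case, $\varepsilon^{-2}$ is replaced by $\varepsilon^{-1}$.*

**Proof:** Clearly $V(1,k)=k+1$. For bounded $k$, we have $n+1\le V=O(n)$ by (1). Theorem 2 and (2) cover the remaining cases. The optimal sample sizes for a class of VC-dimension $V\ge2$ are $\Theta(\varepsilon^{-2}(V+\ln(1/\delta)))$ and $\Theta(\varepsilon^{-1}(V+\ln(1/\delta)))$, respectively (Anthony and Bartlett, 1999; Hanneke, 2016). ■

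### 2.2 The Entropy Equation

For $0\le\beta\le1$, let
$$\psi(\beta)=\frac{1+\beta}2\ln(1+\beta)+\frac{1-\beta}2\ln(1-\beta)=\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)}.$$
The ratio $\psi(\beta)/\beta^2$ increases continuously from $1/2$ to $\ln2$. Put
$$\Lambda=(n-1)\ln k,\qquad\Phi(m)=m\,\psi(1-2k/m).$$
The function $\Phi$ is increasing and convex on $[2k,\infty)$, with $\Phi(2k)=0$. The equation defining $m_*$ is $\Phi(m_*)=\Lambda$. Hence
$$\frac{\Delta^2}{2m_*}\le\Lambda\le\frac{\Delta^2}{m_*},\qquad\text{and so}\qquad n=o(\Delta),\quad\sqrt{nm_*}=o(\Delta).\tag{3}$$
These inequalities, with the limits of $\psi(\beta)/\beta^2$ at $0$ and $1$, give (2).

### 2.3 Orders and Scores

An *order* of a finite set $X\subset\mathbb R^n$ will always mean one induced by a linear functional that is injective on $X$. For a labeling $\chi$ and a set $E$ of pairs of points, write
$$S(E)=\sum_{\{x,y\}\in E}\chi(x)\chi(y).$$
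The *score* of an order is $S(E)$, where $E$ consists of its $m-1$ neighboring pairs. Let $F(\chi)$ be the largest score of an order.

An order with $j$ changes of label has score $m-1-2j$. Ties can be removed by perturbing the thresholds and then the weight vector. Therefore
$$\chi\text{ is realizable with }k\text{ levels}\iff F(\chi)\ge m-1-2k.\tag{4}$$

Changing one label changes $F$ by at most $4$. By the Efron–Stein inequality, $\operatorname{Var}F\le4m$ whenever the labels are independent. If they are also unbiased, the products $\chi(x)\chi(y)$ along any fixed path are independent unbiased signs.

## 3. An Upper Bound on the Growth Function

There can be about $m^{2(n-1)}$ orders when $n$ is fixed. We show that about $m^{n-1}$ of them suffice to approximate every score.

**Proof of Theorem 1, part 1:** We may take $m=\lceil2k+(1+\varepsilon)\Delta\rceil$.

If $n>k\ln k$, then $m\sim(1+\varepsilon)n\log_2k$. On the other hand, (1) gives
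$$\log_2\Pi(m)\le1+(n+k-1)\log_2\frac{ekm}{n+k-1}=(1+o(1))\,n\log_2k,$$
which proves the claim. So assume $n\le k\ln k$. Then $\ln m\sim\ln k$.

Fix $m$ points. Each pair defines a hyperplane in weight space. Any $R$ hyperplanes through the origin create at most $2\sum_{i<n}\binom{R-1}i$ cells (Cover, 1965), so there are at most $m^{2n}$ orders.

Sample $R=\lceil3nm\ln^2m\rceil$ pairs independently and uniformly. Two orders that disagree on more than $m/\ln m$ pairs agree on the sample with probability at most $m^{-6n}$. Some sample therefore distinguishes every two such orders. Choose one representative order in each cell of its arrangement. The number of representatives is at most
$$2\bigl(eR/(n-1)\bigr)^{n-1}=e^{(1+o(1))\Lambda}.$$

Every order is within $m/\ln m$ adjacent transpositions of its representative, and each transposition replaces at most two neighboring pairs. Now label the points uniformly at random. The two scores differ by a difference of two sums, each of at most $2m/\ln m$ independent signs. By Hoeffding's inequality, each sum exceeds $4\sqrt{mn}$ in absolute value with probability at most $2m^{-4n}$. So, with probability $1-o(1)$, every score is within $8\sqrt{mn}=o(\Delta)$ of the score of its representative.

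On this event, a realizable labeling gives some representative a score of at least $x=(1-o(1))(m-2k)$. For one representative, Chernoff's bound shows that this has probability at most $e^{-m\psi(x/m)}$. Uniform continuity of $\psi(\beta)/\beta^2$ and convexity of $\Phi$ give
$$m\psi(x/m)=(1-o(1))\Phi(m)\ge(1+\varepsilon-o(1))\Lambda.$$
A union bound over the representatives completes the proof. ■

## 4. Lower Bounds for Most Labelings

### 4.1 Sliding Rows

Let $e_1,\dots,e_{N-1}$ be the standard basis of $\mathbb R^{N-1}$, and put $e_N=0$. Define
$$G(N,s)=\{(i,e_a):1\le a\le N,\ 1\le i\le s\}\subset\mathbb R^N.$$
We call the points with a given $a$ a *row*, and denote them by $(a,i)$. For any real $y_1,\dots,y_N$, some affine functional sends $(a,i)$ to $i+y_a$. Thus the rows can slide independently along the line.

**Lemma 4** *For $k\ge4$, $V(n,k)\ge n(\log_2k-2)$.*

**Proof:** Let $s=\lfloor\log_2k\rfloor-1$. A de Bruijn word of length $2^s+s-1\le k$ contains every word of length $s$. Use it to label consecutive unit intervals, which needs at most $k$ thresholds. Given a labeling of $G(n,s)$, slide each row onto an occurrence of its word. ■

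This is asymptotically optimal when $n\ln k/k\to\infty$. Otherwise we need thresholds that depend on the labeling. We shall interleave rows whose labels agree unusually often.

### 4.2 Finding Correlated Pairs

Rows may have different proportions of positive labels. The next lemma shows that, for rows with similar proportions, the balanced case is essentially the hardest. Mutual information is measured in nats.

**Lemma 5** *Let $0<\beta<1$ and $\mu,\mu'\in[-1,1]$, with $\mu\mu'\ge0$. There are random signs $U,W$ with means $\mu,\mu'$ such that*
$$\mathbb E\,UW\ge(1-|\mu-\mu'|)\beta,\qquad I(U;W)\le\psi(\beta).$$
*Their joint density with respect to the product of their marginals is at most $2/(1-\sqrt\beta)$. When $\mu=\mu'=0$, it is $1+\beta uw$.*

**Proof:** By symmetry, assume $0\le\mu\le\mu'$. If $\mu^2\ge\beta$, take $U,W$ independent. Otherwise let $(U,U')$ have the law $(1+\mu u+\mu u'+\beta uu')/4$. Its mutual information equals $\psi(\beta)$ at $\mu=0$, and has derivative in $\mu$ equal to
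$$\frac12\ln\frac{1+2\mu+\beta}{1-2\mu+\beta}-\frac12\ln\frac{1+2\mu+\mu^2}{1-2\mu+\mu^2}\le0.$$
Hence $I(U;U')\le\psi(\beta)$.

Using an independent coin, set $W=1$ with probability $\tau=(\mu'-\mu)/(1-\mu)$, and $W=U'$ otherwise. This cannot increase mutual information, and
$$\mathbb E\,UW=\beta-\tau(\beta-\mu)\ge\beta-\tau(1-\mu)\beta=(1-\mu'+\mu)\beta.$$
The density is at most $1/\min_u\Pr(U=u)=2/(1-\mu)$. ■

For the rest of this subsection and the next, fix $\beta_0<1$ and $c_0>0$. We consider $m=Ns$ independent labels, where $m\to\infty$ and
$$0<\beta\le\beta_0,\qquad c_0\ln m\le s\psi(\beta)\le(1+o(1))\ln m.\tag{5}$$
In particular, $\beta^2s\to\infty$.

Fix a small $\delta>0$. Call a set $E$ of pairs *admissible* if $(1-2\delta)s\le|E|\le s$ and one of the following holds:

- $E$ is a matching, and the two means in each pair satisfy $\mu\mu'\ge0$ and $|\mu-\mu'|\le\delta$;
- $E$ is contained in a path, and all labels are unbiased.

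Let $L_E$ be the product, over the pairs in $E$, of the densities from Lemma 5 with parameter $(1-\delta)\beta$. Define
$$\omega_E=L_E\cdot\mathbf 1\{L_E\le m^{1-\delta}\text{ and }S(E)\ge(1-5\delta)\beta s\}.$$

**Lemma 6** *Let $E_1,\dots,E_J$ be admissible, where $J=\Omega(m)$. Suppose that $\mathbb E\,L_{E_i}L_{E_j}\le1+o(1)$ uniformly for $i\ne j$. Then*
$$\mathbb E\Bigl(\frac1J\sum_j\omega_{E_j}-1\Bigr)^2=o(1).$$

**Proof:** Consider the probability law with density $L_E$. Under it, both $S(E)$ and $\ln L_E$ are sums of independent terms.

The first sum has mean at least $(1-4\delta)\beta s$ and variance at most $s=o(\beta^2s^2)$. The second has mean at most
$$s\psi((1-\delta)\beta)\le((1-\delta)^2+o(1))\ln m.$$
On any bounded interval of non-negative numbers, $t\ln^2t\le K(t\ln t-t+1)$ for some constant $K$. Apply this to each pair's density, and integrate against the product of its marginals. It follows that $\ln L_E$ has variance $O(\ln m)$.

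Chebyshev's inequality now shows that the event defining $\omega_E$ has probability $1-o(1)$ under this law. Equivalently, $\mathbb E\,\omega_E=1-o(1)$ under the original law. The second moment of the average is at most $m^{1-\delta}/J+1+o(1)$, and the result follows. ■

We must also control the neighboring pairs that we do not select.

**Lemma 7** *Fix at most $(m+1)^N$ sets of pairs. Suppose that each has at most $D$ members, is contained in a path, and has at most one pair with $\mu\mu'<0$. With probability $1-o(1)$, each set $E$ satisfies*
$$S(E)\ge-1-4\sqrt{DN\ln(m+1)}.$$
*If $D=O(\delta m)$, this is at least $-O(\sqrt{\delta/c_0})\,\beta m$ for large $m$.*

**Proof:** We have $\mathbb E\,S(E)\ge-1$. Split $E$ into two matchings. By Hoeffding's inequality, the sum over either falls more than $2\sqrt{DN\ln(m+1)}$ below its mean with probability at most $(m+1)^{-2N}$. Take a union bound. The last assertion follows from $N\ln m\le\beta^2m/c_0$, a consequence of (5). ■

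### 4.3 Two Constructions

In the first construction, each row chooses among $\Omega(N)$ partners and $\Omega(s)$ shifts. One coordinate therefore supplies $\Omega(m)$ choices.

**Theorem 8** *For every $\eta>0$ there is $N_0=N_0(\eta,c_0)$ with the following property. Assume (5) and $N\ge N_0$. Label $G(N,s)$ independently, with an arbitrary mean $\mu_a$ in row $a$. Then $\mathbb E\,F\ge(1-\eta)\beta m$ for large $m$, uniformly in the means.*

**Proof:** Let $B$ be a large integer, $\delta=1/B$ and $N_0=B^3$. Sort the rows by their means. Form $B^2$ consecutive classes of $q=\lfloor N/B^2\rfloor$ rows, leaving at most $\delta N$ rows over.

Call two consecutive classes *compatible* if their means lie in an interval of length $\delta$ and are either all negative or all non-negative. The ranges of the means, summed over consecutive pairs of classes, total at most $4$. So at most $4B+2$ pairs of classes are incompatible.

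Put $Z=\lfloor\delta s\rfloor$. Suppose rows $a,b$ lie in compatible classes, with $a$ in the earlier one. For $0\le z<Z$, define the *link*
$$E(a,b,z)=\bigl\{\{(a,i+z),(b,i)\}:1\le i\le s-Z\bigr\}.$$
Each link is admissible.

Two distinct links that share a row have no common pair, and their union is a forest. Indeed, if they share only one row, the components have at most two edges. If they share both rows, then each two successive steps along a path change the index by the same non-zero amount, so the path cannot close. Integrating a pair's density over either of its variables gives $1$. Removing leaves one at a time therefore gives $\mathbb E\,L_EL_{E'}=1$.

Fix two compatible classes. Each of their rows meets $J=qZ=\Omega(m)$ links between them. Give a link the weight $\omega_E/J$, and let $W_a$ be the total weight at row $a$. Put $Y=\sum_a|W_a-1|$, summing over both classes. By Lemma 6, $\mathbb E\,Y=o(q)$.

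The links have total weight at least $q-Y$, and any $t$ rows meet total weight at most $t+Y$. So at least $q-2Y$ rows are needed to meet all links of positive weight. By König's theorem, we can choose at least $q-2Y$ such links with no row in common.

Do this for all compatible pairs of classes. With probability $1-o(1)$, we obtain at least $(1-O(\delta))N$ links. They contain at least $(1-O(\delta))m$ pairs, whose products sum to at least $(1-O(\delta))\beta m$.

The chosen links arrange the rows into disjoint chains, where an unlinked row counts as a chain. Along a link $E(a,b,z)$, set $y_b=y_a+z+1/N$. Translate the chains into disjoint intervals, in the order of their first rows. A chain has fewer than $N$ rows, so $(b,i)$ now immediately follows $(a,i+z)$. Every pair in a chosen link is thus a neighboring pair.

There remain $O(\delta m)$ neighboring pairs. At most one has means of opposite signs, because the chains with negative means come first. The set of remaining pairs is determined by the system of links, and there are at most $(m+1)^N$ possible systems. Apply Lemma 7 to all systems with the required number of links. With probability $1-o(1)$,
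$$F\ge\bigl(1-O(\delta)-O(\sqrt{\delta/c_0})\bigr)\beta m.$$
Since $\operatorname{Var}F\le4m=o(\beta^2m^2)$, the theorem follows for large enough $B$. ■

In bounded dimension we bend each row into a parabola, so that it can be interleaved with itself.

**Theorem 9** *Fix $N\ge1$ and $\eta>0$, and assume (5). For large $m$, there are $m$ points in $\mathbb R^{N+1}$ for which $\mathbb E\,F\ge(1-\eta)\beta m$ under uniform random labeling.*

**Proof:** With $e_1,\dots,e_N$ now the standard basis of $\mathbb R^N$, take the points $(i^2+5s^2a,\ ie_a)$ for $1\le a\le N$ and $1\le i\le s$. Use the weight vectors
$$(1,\,-z_1-\tfrac12,\,\dots,\,-z_N-\tfrac12),$$
where each $z_a$ is an even integer in $[s,(1+\delta)s]$.

The rows occupy disjoint intervals, and a row with parameter $z$ is ordered by distance from $(2z+1)/4$. Its neighboring pairs include the set $E_z$ of all pairs whose indices sum to $z$ or $z+1$. These $\Omega(m)$ sets are admissible and disjoint.

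Expand $L_{E_z}L_{E_{z'}}$ for $z\ne z'$. Only subgraphs with all degrees even contribute to its expectation, and each is an edge-disjoint union of cycles. The graph $E_z\cup E_{z'}$ has maximum degree at most four, so it has at most $s4^l$ cycles of length $l$. Since $\beta^2s=O(\ln s)$,
$$\mathbb E\,L_{E_z}L_{E_{z'}}\le\exp\Bigl(s\sum_{l\ge3}(4\beta)^l\Bigr)=1+o(1).$$

By Lemma 6, with probability $1-o(1)$ every row has a parameter $z$ with $S(E_z)\ge(1-5\delta)\beta s$. Lemma 7 handles the remaining $O(\delta m)$ neighboring pairs. Take $\delta$ small and use the variance bound as before. ■

### 4.4 The Capacity

**Proof of Theorem 1, part 2:** Put $\beta=\Delta/m_*$, so that $m_*\psi(\beta)=\Lambda$. Choose $\beta_0\in(1/2,1)$ with $\psi(\beta_0)>(1-\varepsilon/4)\ln2$.

If $\beta>\beta_0$, then for large $k$ Lemma 4 gives
$$V(n,k)\ge(1-\varepsilon/2)m_*\ge2k+(1-\varepsilon)\Delta.\tag{6}$$

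Suppose $\beta\le\beta_0$. Set $c_0=(1-\beta_0)/3$ and $\eta=\varepsilon(1-\beta_0)/4$. Take $N=n$ if $n\ge N_0$, and $N=n-1$ otherwise. Let $m=Ns$ be the least multiple of $N$ that is at least $2k+(1-\varepsilon)\Delta$. By (3), $m_*-m=(\varepsilon+o(1))\Delta$.

We have $(1-\beta_0)m_*\le2k\le m\le m_*$ and $s\psi(\beta)=(m/m_*)\Lambda/N$, so (5) holds. Also $\beta m-(m-2k)=(1-\beta)(m_*-m)$. Hence, for large $k$,
$$m-2k\le(1-3\eta)\beta m.\tag{7}$$
Theorem 8 or Theorem 9 supplies $m$ points in $\mathbb R^n$ with $\mathbb E\,F\ge(1-\eta)\beta m$ for uniform labels. By Chebyshev's inequality, (7) and (4), almost every labeling is realizable. ■

## 5. Lower Bounds for All Labelings

### 5.1 Scrambling the Rows

We use a vanishing fraction of the coordinates to store alternative arrangements of the rows. Every labeling will behave like a random one in at least one arrangement.

**Proof of Theorem 2, part 2:** The upper bound follows from Theorem 1. For the lower bound, keep $\beta,\beta_0,c_0,\eta$ from Section 4.4. By (6), we may assume $\beta\le\beta_0$.

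Let $T=\lceil128/(\eta\beta)^2\rceil$. Since $n\ge\sqrt k$,
$$\beta^{-2}\le m_*/\Lambda=O\bigl(k/(n\ln k)\bigr)=o(n).$$
Thus $T=o(n)$. Put $N=n-T+1$ and choose $m=Ns$ as before. Both (5) and (7) still hold.

Take independent uniform permutations $\sigma_a^t$ of $\{1,\dots,s\}$, for $a\le N$ and $t\le T$. With $e_a$ as in Section 4.1, consider the points
$$(\sigma_a^1(i),\dots,\sigma_a^T(i),e_a)\in\mathbb R^n.$$
Fix a labeling $\chi$ of the indices $(a,i)$, and let $\mu_a$ be its mean in row $a$. Retaining only the $t$th of the first $T$ coordinates gives a labeling $\chi^t$ of $G(N,s)$. If any $\chi^t$ is realizable, then so is $\chi$.

We can generate row $a$ of $\chi^t$ by drawing independent labels of mean $\mu_a$ and flipping a uniformly chosen set of surplus labels to obtain the correct count. The expected number of flips is at most $\sqrt s/2$. Theorem 8 therefore gives, for large $k$,
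$$\mathbb E\,F(\chi^t)\ge(1-\eta)\beta m-2N\sqrt s\ge(1-2\eta)\beta m.$$

Reveal the $m$ values $\sigma_a^t(i)$ one at a time. Two choices for the next value lead to conditional distributions that can be coupled by one transposition, which changes $F$ by at most $8$. By Azuma's inequality and (7), $\chi^t$ fails to be realizable with probability at most $\exp(-\eta^2\beta^2m/128)$.

All $T$ arrangements thus fail with probability at most $e^{-m}$. There are only $2^m$ labelings, so some choice of the permutations gives a shattered set. ■

### 5.2 Regular Polygons

Identify the plane with $\mathbb C$. For $M\ge3$, let $\zeta=e^{2\pi\mathrm i/M}$, and label the points $\zeta^x$, $x\in\mathbb Z_M$. Let $Q_z$ be the sum of $\chi(x)\chi(x')$ over unordered pairs of distinct indices with $x+x'\equiv z\pmod M$.

The $z$th *sector* consists of the vectors with argument in $(\pi z/M,\pi(z+1)/M)$. A weight vector in this sector sorts the indices by circular distance from a number in $(z/2,(z+1)/2)$. The sums of neighboring indices alternate between $z$ and $z+1$, and all $M-1$ pairs with those sums occur. So the score is $S_z=Q_z+Q_{z+1}$, and
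$$\frac1M\sum_{z\in\mathbb Z_M}S_z=\frac1M\Bigl(\sum_x\chi(x)\Bigr)^2-1\ge-1.\tag{8}$$

**Proof of Theorem 2, part 1:** By (8) and (4), the regular $2k$-gon is shattered. If $2\le n<\sqrt k$, then $m_*\sim2k$, and Theorem 1 gives the matching upper bound. Part 2 covers larger $n$. ■

To go beyond $2k$ in small dimension, we show that a choice between two adjacent sectors can gain order $\sqrt M$. Write
$$\Gamma(\chi)=\frac1M\sum_z\max(S_z,S_{z+1})=\frac1M\sum_zS_z+\frac1{2M}\sum_z|S_{z+1}-S_z|.\tag{9}$$

We use a special case of Rudelson and Vershynin (2013, Corollary 2.4). Let $b$ consist of independent signs with a common mean in $[-1/2,1/2]$, and let $P$ be an orthogonal projection of rank $d$. Then, for an absolute constant $c_1>0$,
$$\Pr\bigl(\|Pb\|_2\le\sqrt d/3\bigr)\le2e^{-c_1d}.\tag{10}$$

**Lemma 10** *For each $\rho>0$ there is $c>0$ such that the following holds for large $N$. If a real $N\times N$ matrix $A$ has at least $\rho N$ singular values that are at least $1$, and $b$ is as in (10), then $\Pr(\|Ab\|_1\le cN)\le e^{-cN}$.*

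**Proof:** Suppose $\|Ab\|_1\le\alpha^2N$. At most $\alpha N$ coordinates of $Ab$ exceed $\alpha$ in absolute value. Deleting the corresponding rows leaves a matrix $A'$ with $\|A'b\|_2\le\alpha\sqrt N$.

For any fixed deletion of this size, $A'$ retains at least $(\rho-\alpha)N$ singular values that are at least $1$, by interlacing. So $\|A'b\|_2\ge\|Pb\|_2$ for a projection of at least that rank. For small $\alpha$, (10) bounds the probability by $2e^{-c_1\rho N/2}$. There are at most $2^{H(\alpha)N}$ deletions, so a union bound suffices when $\alpha$ is small. ■

**Lemma 11** *There are absolute constants $T$ and $c_2>0$ such that, for every large even $M$, some permutations $\sigma_1,\dots,\sigma_T$ of $\mathbb Z_M$ satisfy*
$$\max_t\Gamma(\chi\circ\sigma_t^{-1})\ge c_2\sqrt M\qquad\text{for every labeling }\chi.$$

**Proof:** Let $\mu$ be the mean of $\chi$. If $|\mu|>1/2$, then (8) suffices.

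Otherwise, first consider independent labels of mean $\mu$. Put $N=M/2$, and let $a_j$ and $b_j$ be the labels at $2j$ and $2j+1$. Then
$$S_{2l+2}-S_{2l+1}=\sum_{j\in\mathbb Z_N}(a_{l+1-j}-a_{l-j})b_j=(Ab)_l.$$
The circulant matrix $A$ has singular values $|1-e^{2\pi\mathrm i\xi/N}|\,|\hat a(\xi)|$, where $\hat a$ is the unnormalized discrete Fourier transform.

Let $U$ be the orthogonal Hartley matrix, with entries $N^{-1/2}(\cos+\sin)(2\pi j\xi/N)$. By Lemma 10, $\|Ua\|_1\ge cN$ except with probability $e^{-cN}$. Since $\|Ua\|_2^2=N$, the Cauchy–Schwarz inequality then gives at least $c^2N/4$ coordinates of absolute value at least $c/2$.

At these frequencies, $|\hat a(\xi)|\ge\sqrt{N/2}\,|(Ua)_\xi|=\Omega(\sqrt N)$. Discard the frequencies within $c^2N/20$ of zero modulo $N$. The others give $\Omega(N)$ singular values of $A$ of size $\Omega(\sqrt N)$. Conditioning on $a$ and applying Lemma 10 again, we obtain $\|Ab\|_1=\Omega(N^{3/2})$ except with exponentially small probability. By (8) and (9), this implies $\Gamma\ge c_2\sqrt M$.

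The independent labels have mean exactly $\mu$ with probability at least $1/(M+1)$. Conditioned on that event, they are a uniform permutation of $\chi$. So one random permutation fails with probability at most $e^{-c'M}$, for an absolute $c'>0$. Take $T=\lceil1/c'\rceil$ independent permutations and a union bound over $\chi$. ■

### 5.3 Controlling Many Polygons with Few Coordinates

We now let two coordinates control several polygons, up to order $\ln k$ of them, each at a different scale.

**Proof of Theorem 2, part 3:** With $T$ from Lemma 11, set $n_0=4T+1$ and
$$g=\lfloor(n-1)/(4T)\rfloor,\qquad r=\min\{g,\lfloor(\ln k)/40\rfloor\}.$$
Let $M\ge2k/(rg)$ be even. Since $n\le\sqrt k$, we have $M\ge k^{0.4}$ and $21^r\le M^{1/4}$ for large $k$.

Take $rg$ copies of $\mathbb Z_M$, indexed by $a\le g$ and $j\le r$. We embed them in $\mathbb R\oplus(\mathbb C^r\oplus\mathbb C^g)^T$, which has real dimension at most $n$. The first coordinate numbers the copies. In the $t$th summand, point $x$ of copy $(a,j)$ has the entry $\zeta^{\sigma_t(x)}$ in place $j$ of $\mathbb C^r$, and $21^j\zeta^{\sigma_t(x)}$ in place $a$ of $\mathbb C^g$. Its other entries are zero.

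Fix a labeling. Since always $\Gamma\ge-1$, Lemma 11 gives a single $t$ for which the average of $\Gamma$ over the permuted copies is at least $c_2\sqrt M/T-1$. Use weights $(u_1,\dots,u_r,y_1,\dots,y_g)$ in that summand and zero in the others. A large weight on the first coordinate separates the copies. Copy $(a,j)$ is then ordered as a regular polygon by the vector
$$v_{a,j}=u_j+21^jy_a.$$

Choose the $u_j$ independently and uniformly from the annulus $2\le|u|\le3$. For each $a$, start with $y_a=0$, and carry out the following step for $j=1,\dots,r$. If $v_{a,j}$ currently lies in sector $z$, adjust $y_a$ so as to rotate $v_{a,j}$ onto the bisector of whichever of the sectors $z,z+1$ has the higher score.

We claim that $|y_a|<1/M$ throughout, so that $1\le|v_{a,j}|\le4$. Inductively, step $j$ moves $v_{a,j}$ by at most $6\pi/M<19/M$, and hence moves $y_a$ by less than $19\cdot21^{-j}/M$. Summing proves the claim.

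The same estimate shows that all later steps together move $v_{a,j}$ by less than $19/(20M)$. After step $j$ it is at distance at least $\sin(\pi/(2M))\ge1/M$ from the boundary of its sector. It therefore remains in the chosen sector.

Before step $j$, the value of $y_a$ depends only on $u_1,\dots,u_{j-1}$. Given these, $v_{a,j}$ is uniform on a translate of the annulus by at most $M^{-3/4}$. Its sector is thus within total variation distance $O(M^{-3/4})$ of uniform. Since $|S_z|\le M$, the expected final score of the copy is at least its value of $\Gamma$, less $O(M^{1/4})$.

Sum over the copies, and subtract at most $rg$ for the pairs joining them. For an absolute $c_3>0$ and large $k$, every labeling satisfies
$$F\ge c_3rg\sqrt M\ge c_3\sqrt{2krg}.$$
Finally, choose $M$ to be the least even integer with $m=rgM\ge2k+c_3\sqrt{krg}$. As $rg=o(k)$,
$$m-2k\le c_3\sqrt{krg}+2rg\le c_3\sqrt{2krg}.$$
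The set is shattered by (4). Since $rg=\Omega(n\min(n,\ln k))$, the result follows. ■

### 5.4 Comparison with Related Results

The right side of (1) is at least $m^k$, so (1) gives no information for $2\le m\le k\log_2k$. For fixed $n\ge2$, the true VC-dimension is only $(2+o(1))k$. By Corollary 3, the complexity term $(n+k-1)\ln(2emk/(n+k-1))$ of Anthony (2004, Theorems 3 and 4) can be replaced, for optimal learning algorithms, by a constant multiple of $k+n\ln(k+1)$. No smaller order is possible.

Counting all orders, as Olafsson and Abu-Mostafa (1988) do, is better than (1) in the range of $m$ that matters here when $k$ is large compared with $n$. Taken together, their method and (1) already yield the first-order upper bound $(1+o(1))m_*$. For fixed $n\ge2$, counting all orders overestimates $C(n,k)-2k$ by a factor of $\sqrt2$, which Section 3 removes. The main contribution is the matching lower bounds, in particular across the transition $n\asymp k/\log k$ and for the excess over $2k$.

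## 6. Conclusions and Further Work

As the number of levels grows, one entropy equation gives the VC-dimension and the capacity asymptotically in every dimension $n\ge2$. It also gives the excess of the capacity over $2k$.

For the excess of the VC-dimension, we have determined the constant only when $n\ge\sqrt k$, and the order only when $n\ge\ln k$. For fixed $n\ge n_0$, the excess lies between constant multiples of $\sqrt k$ and $\sqrt{k\ln k}$. In the plane, we have not shown that it is unbounded.

Our lower bounds use specially constructed sets. It would be interesting to know whether independent Gaussian points attain the same capacity.
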